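# Optimal query complexity of sharpness estimation without post-measurement states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpness of a $d$-dimensional measurement can be estimated with a constant number of queries if the device returns its Lüders post-measurement state. With classical outcomes alone, Liu, Ye, Cai and Eisert showed that $\Omega(\sqrt d)$ queries are necessary. We determine the true size of this separation. For every fixed additive error of at most $1/100$, the query complexity with classical outcomes is $\Theta(d/\sqrt{\log d})$. The lower bound covers all adaptive protocols with quantum memory, and holds already for two outcomes. More generally, for $2\le k\le d$, the complexity is $\Theta(d/\sqrt{k+\log d})$ under the promise that two outcomes on maximally mixed inputs coincide with probability at most $2/k$. The logarithmic saving comes from a protocol that repeatedly halves the probed subspace. Without adaptivity, or without quantum memory, the complexity is $\Theta(d/\sqrt k)$. These two resources therefore give an unbounded advantage exactly when $k=o(\log d)$, and only in combination.

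## I. Introduction

The cost of learning about a measurement device depends on what the device returns. Liu, Ye, Cai and Eisert [1] demonstrated this for *sharpness*, which quantifies how close a measurement is to being projective. If the Kraus operators are normal and the post-measurement state is available, measuring twice estimates sharpness with $\mathcal O(1)$ queries. If only outcomes are available, $\Omega(\sqrt d)$ queries are needed in dimension $d$. Their hard instance is solved optimally by counting collisions, so entanglement and adaptivity do not help with it. Eid and Quintino [2] found a related advantage of post-measurement states in single-shot discrimination.

This leaves two questions. How large is the separation for sharpness estimation itself? And do entanglement and adaptivity remain useless beyond that one instance?

Neighboring results suggest that the cost is linear in $d$. Testing whether a state is maximally mixed takes $\Theta(d)$ copies [3,4]. Testing whether a channel with qubit output is completely depolarizing in average-case distance takes $\Theta(d)$ queries for non-adaptive protocols without auxiliary systems [5]. Ghosh, Jackson and Datta [6] proved a linear lower bound against general protocols for the diamond-distance version. Their hard channels, however, are perturbed along a single input direction, and such a perturbation changes sharpness by only $\mathcal O(1/d)$. To our knowledge, $\Omega(\sqrt d)$ has remained the best lower bound for estimating sharpness with general protocols.

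In this work, we show that the answer is $\Theta(d/\sqrt{\log d})$ for every fixed error $\varepsilon\le1/100$. The separation of Ref. [1] thus improves almost quadratically, and cannot be improved further for this property. We obtain this as one endpoint of the tight bound $\Theta(d/\sqrt{k+\log d})$, where $k$ is an effective number of outcomes. The other endpoint, $k=d$, is the birthday scaling of Ref. [1]. Protocols that lack either adaptivity or quantum memory need $\Theta(d/\sqrt k)$ queries.

## II. Sharpness learning

We write $\operatorname{tr}$ for the trace divided by the dimension of the matrix, and $\|\cdot\|_p$ for Schatten norms. Logarithms are natural unless a base is shown. For a POVM $M=\{M_x\}_x$ on $\mathbb C^d$ with finitely many outcomes, set

$$
\mathcal S(M)=\sum_x\operatorname{tr}(M_x^2),\qquad \beta(M)=\sum_x(\operatorname{tr}M_x)^2 .
$$

The first quantity is the sharpness [1]. The second is the probability that two queries on independent maximally mixed states give the same outcome. Hence $1/\beta$ is an effective number of outcomes, and $\beta$ can be estimated to error $\varepsilon$ with $\mathcal O(\varepsilon^{-2})$ queries.

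**Definition 1 (Sharpness estimation task).** Let $2\le k\le d$ be integers. In the task $\mathrm{Sharp}(d,k,\varepsilon)$, one queries the channel $\rho\mapsto\sum_x\operatorname{Tr}(M_x\rho)\,|x\rangle\langle x|$ of an unknown POVM with $\beta(M)\le2/k$. One must output $\mathcal S(M)$ to additive error $\varepsilon$ with probability at least $2/3$.

For $k=2$, every POVM satisfies the promise. For $k=d$, it admits both devices of Ref. [1]: a measurement in an unknown basis, and a uniform random number generator with $d$ outputs.

As in Ref. [1], a *general* protocol makes $T$ queries in sequence, with arbitrary auxiliary systems and arbitrary operations between them. We also consider two restrictions.

- A *parallel* protocol prepares all inputs before seeing any outcome. The inputs may be entangled with each other and with an auxiliary system.
- A *memoryless* protocol keeps only classical information between queries. It may choose inputs adaptively. It may also entangle each input with an auxiliary system, which it measures after seeing that query's outcome.

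## III. Near-linear lower bound with only classical outputs

We compare a random number generator with a weakly informative measurement, drawn from the random POVM ensemble studied in Ref. [7].

**Definition 2 (Black-box distinguishing task).** Let $N=kD\ge d$, and let $\Pi_1,\dots,\Pi_k$ be mutually orthogonal rank-$D$ projectors on $\mathbb C^N$. The task is to distinguish:

(i) the POVM $M_x=\mathbb I/k$;

(ii) the POVM $M_x=W^\dagger\Pi_xW$, where $W:\mathbb C^d\to\mathbb C^N$ is an unknown Haar random isometry.

The sharpness is $1/k$ in case (i), and is typically larger by order $d/N$ in case (ii). Choosing $N$ of order $d/\varepsilon$ leads to our first result.

**Theorem 1 (Lower bound for general protocols).** *There are universal constants $c,d_0>0$ such that, for $d\ge d_0$, $2\le k\le d$ and $0<\varepsilon\le1/100$, every general protocol for $\mathrm{Sharp}(d,k,\varepsilon)$ makes at least*

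$$
\frac{c\,d}{\varepsilon\sqrt{k+\log d}}
$$

*queries. This holds even if the POVM is promised to have $k$ outcomes.*

The proof is in Appendix B. We imagine that the random number generator stores all its inputs. The likelihood ratio between the two cases is then an explicit operator on the stored inputs, built from Jucys–Murphy elements. Fanizza, O'Donnell and Wadhwa [8] used logarithms of such operators to prove lower bounds for spectrum estimation of states.

The new difficulty is that each input may depend on all earlier outcomes. We show that the evidence gained from a query is controlled by how strongly its overlaps with earlier inputs correlate with the earlier outcomes. A $d$-dimensional input has mutual information at most $2\log d$ with the entire past, however large the protocol's memory is. This limits the correlation and produces the term $\log d$. The use of an information budget follows ideas from quantum random access codes [9] and adaptive data analysis [10].

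## IV. Sublinear query complexity with adaptive entangled queries

A protocol can exploit this information budget fully, up to a constant factor. Consider a two-outcome POVM $(\mathbb I\pm H)/2$. Its sharpness is $\beta+s/2$, where $s=\operatorname{tr}H^2-(\operatorname{tr}H)^2$. To estimate $s$, we proceed as follows.

1. Compress the measurement at random to a space whose dimension is a small power of $d$.
2. Query it $n$ times with halves of maximally entangled states on the current subspace. Measure the other halves jointly to obtain a noisy estimate of the compressed observable.
3. Pass to a subspace of half the dimension on which the estimate has a larger average. Repeat from step 2, for $L=\Theta(\log d)$ rounds in total.
4. Use $nL$ further queries to estimate the mean outcome on the last subspace.

The scaling can be understood informally. In dimension $r$, the matrix elements of the observable have variance $\sigma^2\sim s/d$, and step 2 adds noise of variance about $r/n$. The estimate is mostly noise, with eigenvalues of order $r/\sqrt n$. Still, the conditional mean of the true observable contains a fraction $\sigma^2n/r$ of the estimate. Step 3 therefore raises the true mean outcome by about $\sigma^2\sqrt n$, *independently of $r$*.

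These gains add up to $L\sigma^2\sqrt n$, while step 4 has statistical error $1/\sqrt{nL}$. Constant accuracy in $s$ is reached at $n\sim d/L^{3/2}$, which means about $d/\sqrt L$ queries in total.

The schedule resembles successive halving for bandit problems [11], and step 2 is a form of quantum local asymptotic normality [12]. Appendix A proves all the required estimates and treats any number of outcomes.

**Theorem 2 (Estimating sharpness).** *There is a universal $d_0$ such that, for $d\ge d_0$, $2\le k\le d$ and $d^{-1/100}\le\varepsilon\le1$, a general protocol solves $\mathrm{Sharp}(d,k,\varepsilon)$ with*

$$
\mathcal O\!\left(\frac{d}{\varepsilon^2\sqrt{k+\log d}}\right)
$$

*queries. For two-outcome POVMs, $\mathcal O\big(d/(\varepsilon\sqrt{\log d})\big)$ queries suffice.*

**Corollary 1 (Optimal query complexity).** *For fixed $0<\varepsilon\le1/100$, the query complexity of $\mathrm{Sharp}(d,k,\varepsilon)$ is $\Theta(d/\sqrt{k+\log d})$ as $d\to\infty$, uniformly in $2\le k\le d$. For two-outcome POVMs, it is $\Theta\big(d/(\varepsilon\sqrt{\log d})\big)$ uniformly in $d^{-1/100}\le\varepsilon\le1/100$.*

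The Lüders operators $\sqrt{M_x}$ are normal, so the protocol of Ref. [1] applies to the Lüders instrument of every POVM. At fixed error $\varepsilon\le1/100$, the separation for sharpness is therefore $\mathcal O(1)$ versus $\Theta(d/\sqrt{\log d})$.

## V. Role of adaptivity and quantum memory

The halving protocol uses quantum memory within each round and adaptivity between rounds. Neither can be removed.

**Theorem 3 (Restricted protocols).** *For $d,k,\varepsilon$ as in Theorem 1, every parallel protocol and every memoryless protocol for $\mathrm{Sharp}(d,k,\varepsilon)$ makes $\Omega\big(d/(\varepsilon\sqrt k)\big)$ queries. A non-adaptive protocol with unentangled inputs solves the task with $\mathcal O\big(d/(\varepsilon^2\sqrt k)\big)$ queries.*

At fixed error, either resource alone saves at most a constant factor. Together they save a factor $\Theta\big(\sqrt{1+(\log d)/k}\big)$. The ineffectiveness of these resources observed in Ref. [1] thus extends to all of $\mathrm{Sharp}(d,k,\varepsilon)$ when $k$ is at least proportional to the number of qubits. It fails when $k=o(\log d)$.

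## VI. Discussion

Measurements in a random basis are far from the hardest instances of sharpness estimation. With many outcomes, a repeated outcome is informative, and the birthday strategy is optimal. With two outcomes, the optimal protocol instead steers its inputs toward a subspace where the device is slightly biased. This option does not exist for copies of a state, where the corresponding problem costs $\Theta(d)$ [3,4].

The adaptive advantage is asymptotic, and we have not optimized constants or gate counts. For more than two outcomes, our bounds differ by a factor of order $1/\varepsilon$. We also leave open the query complexity when post-measurement states are available but the Kraus operators are not normal.

## Appendix A: Estimating sharpness from classical outputs

A *Ginibre matrix* has independent complex Gaussian entries with mean zero and $\mathbb E|g|^2=1$. A *GUE matrix* is a standard Gaussian vector in the real space of Hermitian matrices, with inner product $\operatorname{Tr}(AB)$. All implicit constants are universal.

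### 1. A protocol with unentangled inputs

We first prove the upper bound of Theorem 3, using random pure inputs as in Refs. [5,13].

Draw a Haar random vector $\psi$. Put $p_x=\langle\psi|M_x|\psi\rangle$, $q_x=\operatorname{tr}M_x$ and $w=p-q$. For traceless Hermitian $A$,

$$
\mathbb E\langle\psi|A|\psi\rangle^2=\frac{\operatorname{Tr}A^2}{d(d+1)},\qquad
\mathbb E\langle\psi|A|\psi\rangle^4=\frac{3(\operatorname{Tr}A^2)^2+6\operatorname{Tr}A^4}{d(d+1)(d+2)(d+3)}\le\frac{9(\operatorname{Tr}A^2)^2}{d^4}.
$$

Taking $A=M_x-q_x\mathbb I$ gives $\mathbb E\|w\|^2=(\mathcal S-\beta)/(d+1)$. Minkowski's inequality gives $\mathbb E\|w\|^4\le9/d^2$.

Let $\hat w$ be the difference of the empirical distributions from $n$ queries on $\psi$ and $n$ queries on $\mathbb I/d$. Let $\hat w'$ be an independent repetition with the same $\psi$. Then $(d+1)\,\hat w\cdot\hat w'$ has mean $\mathcal S-\beta$. Given $\psi$, the covariance $\Sigma$ of $\hat w$ satisfies $0\le\Sigma\le\operatorname{diag}(p+q)/n$. Therefore

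$$
\mathbb E(\hat w\cdot\hat w')^2=\mathbb E\|ww^{\mathsf T}+\Sigma\|_2^2\le\frac{18}{d^2}+\frac{2\,\mathbb E\|p+q\|^2}{n^2}\le\frac{18}{d^2}+\frac{18}{kn^2},
$$

where we used $\mathbb E\|p+q\|^2\le4\beta+1/d\le9/k$. For $n=\lceil d/\sqrt k\rceil$, the estimator has variance $\mathcal O(1)$. Averaging $\mathcal O(\varepsilon^{-2})$ independent runs and adding an estimate of $\beta$ proves the bound. ∎

### 2. Random compression

Consider the POVM $(\mathbb I\pm H)/2$. Put $H_0=H-(\operatorname{tr}H)\mathbb I$ and $s=\operatorname{tr}H_0^2\le1$. Draw a Haar random isometry $(W_1,W_2):\mathbb C^r\oplus\mathbb C^r\to\mathbb C^d$, and define

$$
B=W_1^\dagger HW_2=W_1^\dagger H_0W_2,\qquad X=(B+B^\dagger)/2 .
$$

One query implements the POVM $(\mathbb I\pm X)/2$ on $\mathbb C^r$. To do so, draw a sign $\xi$, apply the isometry $(W_1+\xi W_2)/\sqrt2$, query the device, and multiply its outcome by $\xi$.

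**Lemma 1 (Gaussian approximation).** *Let $d\ge4$, $r\le\sqrt d$ and $\sigma^2=s/(2d)$. Then $\mathbb E\|X\|_2^2=\mathcal O(r^2/d)$. Moreover, $X$ can be coupled to a GUE matrix $Z$ so that $\mathbb E\|X-\sigma Z\|_2=\mathcal O(r^2d^{-3/4})$.*

*Proof.* For traceless Hermitian $A$ and Haar random $U$, every entry of $U^\dagger AU$ has second absolute moment at most $\operatorname{Tr}A^2/(d^2-1)$. Hence each of $B$, $W_1^\dagger H_0W_1$ and $W_1^\dagger(H_0^2-s\mathbb I)W_1$ has expected squared Hilbert–Schmidt norm $\mathcal O(r^2/d)$. This proves the first claim.

Put $Q=\mathbb I-W_1W_1^\dagger$. We may realize $W_2=Q\Gamma(\Gamma^\dagger Q\Gamma)^{-1/2}$, with $\Gamma$ a $d\times r$ Ginibre matrix independent of $W_1$. Take a polar decomposition $W_1^\dagger H_0Q=CV$, with $C\ge0$ and $VV^\dagger=\mathbb I_r$. Then $\Gamma'=V\Gamma$ is an $r\times r$ Ginibre matrix independent of $W_1$. With $\Omega=(\Gamma^\dagger Q\Gamma/d)^{1/2}$, we have $B\Omega=C\Gamma'/\sqrt d$, and so

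$$
B-\sqrt{s/d}\,\Gamma'=B(\mathbb I-\Omega)+(C-\sqrt s\,\mathbb I)\Gamma'/\sqrt d .
$$

Since $\mathbb E\|\mathbb I-\Omega\|_2^2\le\mathbb E\|\mathbb I-\Omega^2\|_2^2=r^2/d$, the first term has expected Hilbert–Schmidt norm $\mathcal O(r^2/d)$. For the second term, note that

$$
C^2-s\mathbb I=W_1^\dagger(H_0^2-s\mathbb I)W_1-(W_1^\dagger H_0W_1)^2 .
$$

Thus $\mathbb E\|C-\sqrt s\,\mathbb I\|_\infty^2\le\mathbb E\|C^2-s\mathbb I\|_\infty=\mathcal O(r/\sqrt d)$, and the second term has expected norm $\mathcal O(r^{3/2}d^{-3/4})$. Taking $Z=(\Gamma'+\Gamma'^\dagger)/\sqrt2$ finishes the proof. ∎

### 3. Joint readout

**Lemma 2 (Gaussian readout).** *Let $(\mathbb I\pm X)/2$ be an unknown POVM on $\mathbb C^q$. From $n$ parallel queries one can produce a Hermitian matrix whose law is within total variation distance $\mathcal O(q^{9/2}n^{-1/2}+\|X\|_2^2)$ of that of $X+\sqrt{2q/n}\,Z$, where $Z$ is GUE.*

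*Proof.* Query half of a maximally entangled state. The outcome $x=\pm1$ leaves the other half in the subnormalized state $(\mathbb I+xX^{\mathsf T})/(2q)$.

Fix an orthonormal Hermitian basis $\{\tau_a\}$. Introduce a pointer with one continuous coordinate for each $\tau_a$, so that its position is a Hermitian matrix. Prepare it in the centered minimum-uncertainty Gaussian state with position variance $q/n$ in each coordinate. Let $P_a$ be its momenta, and put $p_a=(q/n)P_a$ and $p=\sum_ap_a\tau_a$. The $p_a$ are independent Gaussians of variance $q/(4n)$.

For each query, apply $e^{-iA}$ to the pointer and the retained half, where $A=x\sum_ap_a\otimes\tau_a^{\mathsf T}$. Then discard the retained half. After all $n$ steps, measure the position.

We compare each step with the random translation $e^{-iA'}$, where $A'=\operatorname{Tr}[p(X/q+Z'/\sqrt q)]$ and $Z'$ is a fresh GUE matrix. This translation shifts the position by $X/n+\sqrt q\,Z'/n$. After $n$ translations, the position has exactly the desired law.

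Both steps multiply the pointer's momentum kernel $\rho(p,p')$ by a function that equals one for $p=p'$. Hence both preserve the law of $p$. To second order in $A$, the multiplier of the actual step is

$$
1-\frac iq\operatorname{Tr}[(p-p')X]-\frac1{2q}\|p-p'\|_2^2 .
$$

The translation has the same expansion, plus the term $-(\operatorname{Tr}[(p-p')X])^2/(2q^2)$. This term is a double commutator, and contributes at most $2\,\mathbb E(\operatorname{Tr}pX)^2/q^2\le\|X\|_2^2/n$ in trace norm.

On a joint state $\varrho$, the Taylor remainder has trace norm at most

$$
\tfrac16\big\|[A,[A,[A,\varrho]]]\big\|_1\le\tfrac43(\operatorname{Tr}\varrho A^6)^{1/2},
$$

because $\|A^j\varrho A^{3-j}\|_1\le(\operatorname{Tr}\varrho A^6)^{1/2}$ by the Cauchy–Schwarz and Hölder inequalities. The same holds for $A'$. Both sixth moments are $\mathcal O(\mathbb E\|p\|_2^6)=\mathcal O(q^9/n^3)$. These bounds depend on the pointer state only through the law of $p$, so they hold at every step. Telescoping over the $n$ steps proves the lemma. ∎

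### 4. The halving protocol

Let $d$ be large, and set $L=\lfloor(\log_2d)/20\rfloor$ and $R=2^L$.

**Lemma 3 (Subspace halving).** *For $R^{-1/2}\le\delta\le1$, there is a protocol with $\mathcal O\big(d/(\delta\sqrt L)\big)$ queries to $(\mathbb I\pm H)/2$ whose output is within total variation distance $\mathcal O(d^{-1/30})$ of a random variable with mean $s+\mathcal O(R^{-1/2})$ and variance $\mathcal O(\delta^2)$.*

*Proof.* Set

$$
n=\lceil d/(\delta L^{3/2})\rceil,\qquad r_j=R^2/2^j,\qquad a_j=n/(2r_j).
$$

Construct $X$ as above with $r=r_0\le d^{1/10}$.

*The protocol.* We maintain an isometry $E_j:\mathbb C^{r_j}\to\mathbb C^r$ and a Hermitian matrix $\Theta_j$, starting from $E_0=\mathbb I$ and $\Theta_0=0$. Write $X_j=E_j^\dagger XE_j$. In round $j=0,\dots,L-1$, apply Lemma 2 to $X_j$ with $n$ queries, and call the result $Y_j$.

Work in an eigenbasis of $\Theta_j$, chosen before $Y_j$ is observed, and split it into two halves of size $m=r_{j+1}$. Let $B_j$ be the upper right block of $Y_j$. Choose a unitary $U_j$ with $B_jU_j\ge0$, and set

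$$
V_j=\frac1{\sqrt2}\begin{pmatrix}\mathbb I\\U_j\end{pmatrix},\qquad E_{j+1}=E_jV_j,\qquad\Theta_{j+1}=V_j^\dagger(\Theta_j+a_jY_j)V_j .
$$

If $C_j$ denotes the upper right block of $X_j$, then

$$
\Delta_j:=\operatorname{tr}X_{j+1}-\operatorname{tr}X_j=\frac1m\operatorname{Re}\operatorname{Tr}(C_jU_j).\tag{A1}
$$

Feeding in the maximally mixed state on the last subspace gives a POVM on $\mathbb C^1$ with observable $\operatorname{tr}X_L$. Apply Lemma 2 to it with $nL$ queries, obtaining a number $y$. The output is

$$
\hat s=y/\kappa,\qquad\kappa=\frac1{2d}\sum_{j<L}\gamma_{r_{j+1}}\sqrt{a_j},
$$

where $\gamma_m=\mathbb E\|\Gamma\|_1/m$ for an $m\times m$ Ginibre matrix $\Gamma$. From $\mathbb E\operatorname{tr}|\Gamma|^2=m$, $\mathbb E\operatorname{tr}|\Gamma|^4=2m^2$ and Hölder's inequality, we get $\sqrt{m/2}\le\gamma_m\le\sqrt m$. Hence $\kappa=\Theta(L\sqrt n/d)$. The protocol makes $2nL$ queries.

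*Reduction to a Gaussian experiment.* First replace all $L+1$ readouts by their exact Gaussian versions. By Lemmas 1 and 2, the total variation error is

$$
\mathcal O\big(L(r^{9/2}n^{-1/2}+r^2/d)\big)=\mathcal O(d^{-1/30}).
$$

The resulting experiment is defined for every Hermitian $X$. By the chain rule, its transcripts for two matrices $X,X'$ have relative entropy at most $nL\|X-X'\|_2^2$. By Pinsker's inequality and Lemma 1, replacing $X$ with $\sigma Z$ therefore costs

$$
\mathcal O\big(\sqrt{nL}\,r^2d^{-3/4}\big)=\mathcal O\big(\delta^{-1/2}r^2d^{-1/4}\big)=\mathcal O(d^{-1/30}).
$$

We may now assume that $X=\sigma Z$, that $Y_j=X_j+a_j^{-1/2}Z_j$ with independent GUE matrices $Z_j$, and that $y-\operatorname{tr}X_L$ is an independent centered Gaussian of variance $2/(nL)$.

*The posterior.* Put $\sigma_j^2=\sigma^2/(1+\sigma^2\sum_{i<j}a_i)$. We claim that, given $Y_0,\dots,Y_{j-1}$, the matrix $X_j$ is distributed as $\sigma_j^2\Theta_j$ plus $\sigma_j$ times a GUE matrix. This is trivial for $\sigma=0$.

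For $\sigma>0$, fix the transcript, and with it $E_0,\dots,E_j$. The posterior density of $X$ is proportional to

$$
\exp\Big(-\frac{\|X\|_2^2}{2\sigma^2}-\sum_{i<j}\frac{a_i}2\|Y_i-E_i^\dagger XE_i\|_2^2\Big).
$$

Decompose $X=E_jX_jE_j^\dagger+X^\perp$ orthogonally. The ranges of the $E_i$ are nested, so the two summands remain orthogonal after compression by $E_i$ for each $i<j$. The density therefore factorizes. Its factor depending on $X_j$ is $\exp[-\|X_j\|_2^2/(2\sigma_j^2)+\operatorname{Tr}(\Theta_jX_j)]$, which proves the claim.

*The gain in one round.* Condition on the earlier rounds. Since $\Theta_j$ is diagonal in the chosen basis, $C_j$ is $\sigma_j$ times a Ginibre matrix. Hence $B_j$ is $\sqrt{v_j}$ times a Ginibre matrix, where $v_j=\sigma_j^2+1/a_j$. Gaussian regression gives $C_j=(\sigma_j^2/v_j)B_j+N_j$. Here $N_j$ is independent of $B_j$, and is a scaled Ginibre matrix with entry variance at most $\sigma^2$. Equation (A1) becomes

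$$
\Delta_j=\frac{\sigma_j^2}{v_j}\frac{\|B_j\|_1}m+\frac{\operatorname{Re}\operatorname{Tr}(N_jU_j)}m .
$$

The function $\|\cdot\|_1/m$ is $m^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm. By the Gaussian Poincaré inequality, the first term has variance at most $\sigma^2/(2m)$. Given $B_j$, the second term has mean zero and variance at most $\sigma^2/(2m)$. Thus

$$
\mathbb E\Delta_j=\frac{\sigma_j^2\,\gamma_{r_{j+1}}}{\sqrt{v_j}},\qquad\operatorname{Var}\Delta_j\le\frac{\sigma^2}{r_{j+1}} .
$$

The conditional mean does not depend on the past, so both statements also hold unconditionally.

*Summing the gains.* We have $\sigma^2\sum_{i<L}a_i\le n/(4dR)=\mathcal O(R^{-1/2})$. Consequently $\sigma_j^2/\sqrt{v_j}=\sigma^2\sqrt{a_j}\,(1+\mathcal O(R^{-1/2}))$. Since $\operatorname{tr}X_0$ has mean zero, this gives $\mathbb E\hat s=s+\mathcal O(R^{-1/2})$.

The variance of $\operatorname{tr}X_0$ is $\sigma^2/r_0$. By the triangle inequality, the standard deviation of $\operatorname{tr}X_L$ is at most $\sigma\sum_{j\le L}r_j^{-1/2}=\mathcal O(\sigma/\sqrt R)$. Therefore

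$$
\operatorname{Var}\hat s=\mathcal O\Big(\frac{d^2}{n^2L^3}+\frac d{nL^2R}\Big)=\mathcal O(\delta^2).\qquad∎
$$

*Proof of Theorem 2.* Note that $R^{-1/2}=\mathcal O(d^{-1/40})=o(\varepsilon)$. For two outcomes, apply Lemma 3 with $\delta$ a small constant multiple of $\varepsilon$. Chebyshev's inequality and the identity $\mathcal S=\beta+s/2$ give the claim.

For an arbitrary POVM, assign independent random signs $\xi_x$ to the outcomes, as in Ref. [14]. This implements the two-outcome POVM with $H=\sum_x\xi_xM_x$. Its parameter $s\in[0,1]$ has mean $\mathcal S-\beta$ over the signs. Run Lemma 3 with $\delta=1$ a total of $\mathcal O(\varepsilon^{-2})$ times, each with fresh signs. Average the results and add an estimate of $\beta$. The accumulated total variation error is $\mathcal O(\varepsilon^{-2}d^{-1/30})=o(1)$, and the bias is $o(\varepsilon)$. Chebyshev's inequality shows that this solves the task with $\mathcal O\big(d/(\varepsilon^2\sqrt{\log d})\big)$ queries.

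Use this protocol when $k\le\log d$, and the protocol of Appendix A 1 otherwise. ∎

## Appendix B: Query complexity lower bounds

### 1. The sharpness gap

In Definition 2, take $D=\lfloor d/(40k\varepsilon)\rfloor$. For $\varepsilon\le1/100$, this gives $D\ge2$ and $d\le d/(60\varepsilon)\le N\le d/(40\varepsilon)$.

**Lemma 4 (Validity of the instance).** *For sufficiently large $d$, the POVM of case (ii) satisfies $\beta\le2/k$ and $\mathcal S>1/k+2\varepsilon$ with probability at least $0.99$.*

*Proof.* On the symmetric and antisymmetric subspaces, $\mathbb E[M_x\otimes M_x]$ equals $D(D\pm1)/(N(N\pm1))$. Taking traces with and without the swap gives

$$
\mathbb E\mathcal S-\frac1k=\Big(1-\frac1k\Big)\frac{Nd-1}{N^2-1}\ge\frac d{4N},\qquad
\mathbb E\beta-\frac1k=\Big(1-\frac1k\Big)\frac{N-d}{d(N^2-1)}\le\frac1{dN}.
$$

Since $\beta\ge1/k$, Markov's inequality gives $\Pr[\beta>2/k]\le1/N$.

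Let $f=(\mathcal S-1/k)^{1/2}=\big(\sum_x\|M_x-\mathbb I/k\|_2^2/d\big)^{1/2}$. For isometries $W,W'$,

$$
\|W^\dagger\Pi_xW-W'^\dagger\Pi_xW'\|_2\le2\|\Pi_x(W-W')\|_2,
$$

so $f$ is $2/\sqrt d$-Lipschitz. An $\ell$-Lipschitz function of a Haar random unitary in $U(N)$ deviates from its mean by at least $u$ with probability at most $2e^{-(N-2)u^2/(24\ell^2)}$ [15, Theorem 5.17]. Thus $\operatorname{Var}f=\mathcal O(1/(Nd))$, while $\mathbb Ef^2\ge d/(4N)$. By Chebyshev's inequality, $f^2\ge d/(16N)>2\varepsilon$ with probability $1-\mathcal O(d^{-2})$. ∎

### 2. The likelihood operator

Fix a general protocol that solves $\mathrm{Sharp}(d,k,\varepsilon)$ on $k$-outcome POVMs with $1\le T\le c_1N/\sqrt k$ queries. Here $c_1$ is a sufficiently small universal constant. In particular, $T\le N/2$.

Implement case (i) as follows. At query $t$, the device stores its input in a register $\mathsf A_t$. It returns a fresh uniform outcome $x_t$ and keeps a classical copy in $\mathsf X_t$. These registers are never touched again. We write $\langle\cdot\rangle$ for expectations in the final state of this experiment. By construction,

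$$
\mathsf X_t\text{ is uniform and independent of }\mathsf C_t:=\mathsf X_{<t}\mathsf A_{\le t}.\tag{B1}
$$

Inserting the weight $kM_{x_t}$ on $\mathsf A_t$ and tracing out that register turns query $t$ into a query to $M$. This weight commutes with all later operations of the protocol.

We truncate runs in which one outcome occurs too often. Set

$$
b=\min\{D/2,\ 6T/k+\log_2(100k)\}.
$$

Let $\chi_t$ indicate that every outcome occurs at most $b$ times among $x_1,\dots,x_{t-1}$, and let $\nu=\sum_{t\le T}\chi_t$. In case (i), a given outcome occurs at least $j$ times with probability at most $(eT/(kj))^j$. Apply this to both thresholds in $b$, using $\lfloor D/2\rfloor+1\ge2$. A union bound gives

$$
\Pr[\chi_T=0]\le k(2eT/N)^2+0.01\le0.02 .
$$

Define an operator $\Lambda$, block diagonal in the outcomes, by

$$
\Lambda=\mathbb E_W\bigotimes_{t\le\nu}(kM_{x_t})_{\mathsf A_t}.
$$

It is the weight of a device that follows case (ii) while $\chi_t=1$ and follows case (i) afterwards. In particular, $\langle\Lambda\rangle=1$.

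Let $E$ be the event that $\chi_T=1$ and the protocol's estimate is at most $1/k+\varepsilon$. Then $\langle E\rangle\ge2/3-0.02$, whereas Lemma 4 gives $\langle\Lambda E\rangle\le1/3+0.01$. Measuring the commuting observables $E$ and $\Lambda$ produces two classical distributions, unweighted and weighted, whose likelihood ratio is $\Lambda$. Pinsker's inequality implies

$$
K:=-\langle\log\Lambda\rangle\ge1/8 .\tag{B2}
$$

We now compute $\Lambda$. Let $F_{st}$ swap $\mathsf A_s$ and $\mathsf A_t$, and put

$$
J_t=\sum_{s<t}F_{st},\qquad J_{t,x}=\sum_{s<t}\mathbf 1[x_s=x]\,F_{st}.
$$

We use two standard facts.

- For $\nu\le N$, the Haar twirl of an operator $O$ on $(\mathbb C^N)^{\otimes\nu}$ is $\Phi(O)\Phi(\mathbb I)^{-1}$, where $\Phi(O)=\sum_{\pi\in S_\nu}\operatorname{Tr}(O\pi^{-1})\pi$ [16].
- The Jucys–Murphy elements $J_t$ commute, and $\prod_{t\le\nu}(z+J_t)=\sum_{\pi\in S_\nu}z^{\operatorname{cyc}(\pi)}\pi$, where $\operatorname{cyc}$ counts cycles [17]. This product commutes with all of $S_\nu$.

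For $O=\bigotimes_t\Pi_{x_t}$, the trace $\operatorname{Tr}(O\pi^{-1})$ equals $D^{\operatorname{cyc}(\pi)}$ if $\pi$ preserves the outcome string, and vanishes otherwise. Applying the second fact to the positions of each outcome separately gives

$$
\Lambda=\prod_{t\le\nu}\Big(1+\frac{J_{t,x_t}}D\Big)\prod_{t\le\nu}\Big(1+\frac{J_t}N\Big)^{-1}.
$$

The factors within each product commute, and the two products commute with each other. All factors are positive definite, because $\|J_{t,x}\|_\infty\le D/2$ when $\chi_t=1$, and $\|J_t\|_\infty\le N/2$. Taking logarithms and using (B1), we obtain

$$
K=\sum_{t\le T}\Big\langle\chi_t\Big[\log\Big(1+\frac{J_t}N\Big)-\frac1k\sum_x\log\Big(1+\frac{J_{t,x}}D\Big)\Big]\Big\rangle .\tag{B3}
$$

### 3. Reduction to swap correlations

For a family of operators $O=(O_x)_{x=1}^k$, define the seminorm $\|O\|_*=\big(\sum_x\langle O_x^\dagger O_x\rangle\big)^{1/2}$. It is unchanged when all $O_x$ are multiplied on the left by a unitary. Set

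$$
e_{s,x}=\chi_s\big(\mathbf 1[x_s=x]-1/k\big),\qquad G_{t,x}=\sum_{s<t}e_{s,x}F_{st},\qquad g=\max_{t\le T}\|G_t\|_* .
$$

Note that $\sum_xe_{s,x}^2\le1$.

**Lemma 5 (Relative entropy bound).** *We have $K\le80\,kT(g^2+T)/N^2$.*

*Proof.* Fix $t$. For $v\ge1$, put $R_v=(v+J_t/N)^{-1}$ and, on $\chi_t=1$, $R_{v,x}=(v+J_{t,x}/D)^{-1}$. On $\chi_t=1$ we have $J_{t,x}/D=J_t/N+G_{t,x}/D$ and $0\le R_{v,x}\le2$. The resolvent identity gives

$$
R_{v,x}-R_v=-\frac1DR_vG_{t,x}R_v+\frac1{D^2}R_vG_{t,x}R_{v,x}G_{t,x}R_v .
$$

The bracket in (B3) equals $\frac1k\sum_x\int_1^\infty(R_{v,x}-R_v)\,dv$, and $\sum_xG_{t,x}=0$. Hence term $t$ of (B3) is at most

$$
\frac2{kD^2}\int_1^\infty\|G_tR_v\|_*^2\,dv .\tag{B4}
$$

We expand $R_v$ in powers of $J_t$. The operator $J_t^m$ is a sum of at most $T^m$ permutations $\pi=F_{s_1t}\cdots F_{s_mt}$. For such a permutation, put $p=\pi^{-1}(t)$. Then

$$
\pi^{-1}G_{t,x}\pi=\sum_{u\le t,\ u\ne p}e_{\pi(u),x}F_{up}.
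$$

This differs from

$$
G_{p,x}+\sum_{p<u<t}e_{u,x}F_{up}
$$

only at indices $u\in\{s_1,\dots,s_m,t\}\setminus\{p\}$. There are at most $m$ of these, and each contributes at most $2$ to the seminorm.

In the squared seminorm of the sum over $p<u<t$, the cross terms vanish by (B1) applied to the later index. That sum therefore has seminorm at most $\sqrt T$. We conclude that $\|G_t\pi\|_*\le g+\sqrt T+2m$. Since $T/N\le1/2$,

$$
\|G_tR_v\|_*\le\frac1v\sum_{m\ge0}2^{-m}\big(g+\sqrt T+2m\big)\le\frac{2g+6\sqrt T}v .
$$

Insert this into (B4), use $(2g+6\sqrt T)^2\le40(g^2+T)$ and $kD^2=N^2/k$, and sum over $t$. ∎

### 4. The information carried by one input

**Lemma 6 (General protocols).** *We have $g^2\le2T+32(b+T/k)\log d$.*

*Proof.* For $u\le t\le T$, define the partial sums

$$
G^t_{u,x}=\sum_{s<u}e_{s,x}F_{st},\qquad\bar g=\max_{u\le t\le T}\|G^t_u\|_*\ge g .
$$

Fix $u$ and $t$ attaining the maximum. Expanding the square gives

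$$
\bar g^2\le T+\sum_{s<u}\langle O_s\rangle,\qquad O_s=\sum_xe_{s,x}B_{s,x},\qquad B_{s,x}=F_{st}G^t_{s,x}+G^t_{s,x}F_{st}.\tag{B5}
$$

Each $B_{s,x}$ acts on $\mathsf C_s\mathsf A_t$. Because $F_{st}G^t_{s,x}F_{st}=G^s_{s,x}$, we have

$$
\|B_s\|_*\le\|G^t_s\|_*+\|G^s_s\|_*\le2\bar g .
$$

Put $h=b+T/k$. On $\chi_s=1$ we have $\|G^t_{s,x}\|_\infty\le h$, and therefore $\|O_s\|_\infty\le4h$.

Let $\rho_s$ be the state of $\mathsf X_s\mathsf C_s\mathsf A_t$. Let $\rho_s'$ be the product of its marginals on $\mathsf X_s$ and on $\mathsf C_s\mathsf A_t$. By (B1), the relative entropy of $\rho_s$ with respect to $\rho'_s$ is

$$
I_s=I(\mathsf X_s:\mathsf C_s\mathsf A_t)=I(\mathsf X_s:\mathsf A_t\,|\,\mathsf C_s).
$$

Apply the chain rule to the registers in the order $\mathsf A_1,\mathsf X_1,\mathsf A_2,\mathsf X_2,\dots$. The terms belonging to the $\mathsf A_s$ are nonnegative by strong subadditivity, so

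$$
\sum_{s<u}I_s\le I(\mathsf A_t:\mathsf A_{<u}\mathsf X_{<u})\le2\log d .\tag{B6}
$$

When $x_s=y$, the observable $O_s$ equals $\chi_s\big(B_{s,y}-\frac1k\sum_xB_{s,x}\big)$. Under $\rho'_s$, it thus has mean zero and second moment at most $\|B_s\|_*^2/k\le4\bar g^2/k$.

Take $\theta=1/(8h)$. Measuring $O_s$ cannot increase relative entropy. The classical variational formula for relative entropy, together with $e^z\le1+z+z^2$ for $|z|\le1$, now gives

$$
\theta\langle O_s\rangle\le I_s+\log\operatorname{Tr}\big(\rho_s'e^{\theta O_s}\big)\le I_s+4\theta^2\bar g^2/k .
$$

Sum over $s$, and use (B5), (B6) and $4\theta T/k\le1/2$. This yields

$$
\bar g^2\le T+16h\log d+\bar g^2/2,
$$

which proves the lemma. ∎

*Proof of Theorem 1.* Suppose that $T\le c_1N/\sqrt{k+\log d}$. Lemmas 5 and 6 and the definition of $b$ give

$$
K=\mathcal O\Big(\frac{T^2(k+\log d)}{N^2}+\frac{kT\log^2d}{N^2}\Big)=\mathcal O\Big(c_1^2+c_1\frac{\log^2d}{\sqrt d}\Big),
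$$

where we used $k\le d\le N$. For small enough $c_1$, this contradicts (B2). The theorem follows from $N\ge d/(60\varepsilon)$. ∎

### 5. Restricted protocols

**Lemma 7 (Parallel and memoryless protocols).** *For these protocols, $g^2\le2T$.*

*Proof.* In a parallel protocol, $x_s$ is independent of the earlier outcomes and all stored inputs jointly. All cross terms in $\|G_t\|_*^2$ vanish, so $g^2\le T$.

For a memoryless protocol, purify each input and refine each auxiliary measurement to rank one, with the protocol ignoring the extra information. This leaves the state of the stored registers unchanged. Given the refined transcript before query $t$, the registers $\mathsf A_{\le t}$ are in a product state $\psi_1\otimes\dots\otimes\psi_{t-1}\otimes\omega_t$, where each $\psi_s$ is a rank-one projector. Put $Q_x=\sum_{s<t}e_{s,x}\psi_s$. The conditional expectation of $G_{t,x}^2$ is

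$$
\sum_{s<t}e_{s,x}^2+\sum_{\substack{s,s'<t\\s\ne s'}}e_{s,x}e_{s',x}\operatorname{Tr}(\psi_s\psi_{s'}\omega_t)\le\sum_{s<t}e_{s,x}^2+\|Q_x\|_2^2 .
$$

Averaging $\psi_s$ over the result of the auxiliary measurement returns the reduced input state $\omega_s$, which does not depend on $x_s$. The matrices $e_{s,x}\psi_s$ are therefore martingale differences. Hence $\sum_x\mathbb E\|Q_x\|_2^2\le T$, and $g^2\le2T$. ∎

*Proof of Theorem 3.* If $T\le c_1N/\sqrt k$, Lemmas 5 and 7 give $K\le240\,kT^2/N^2\le240c_1^2$. For small $c_1$, this contradicts (B2), so $T=\Omega\big(d/(\varepsilon\sqrt k)\big)$. The upper bound was proved in Appendix A 1. ∎
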